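# A First-Moment Proof of the Accuracy of Streaming MWEM

Claude

*Autonomous unpublished manuscript*

## Abstract

Kumar, Strohmer and Vershynin bound the error of StreamingMWEM, which builds a synthetic data stream by running the MWEM algorithm on each incoming batch. We give a short, self-contained proof of their theorem. We bound the error, for every outcome of the randomness, by a deterministic term plus one nonnegative random variable, and apply Markov's inequality to that variable alone. No tail estimates or union bounds are needed. The proof also removes a logarithmic factor in time and gives an explicit constant.

## 1 Introduction

Sensitive records often arrive in batches. A hospital, for example, may admit new patients every week and wish to keep a public synthetic table up to date. The most direct method is to synthesize each batch separately and append the result to the table. Any more elaborate method has to be compared with this baseline, so it is useful to have an error bound for it that is easy to check.

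Kumar, Strohmer and Vershynin [8] study this baseline with MWEM [5] as the offline algorithm, and call it *StreamingMWEM*. Their accuracy theorem [8, Theorem 5.1] states that, with probability at least $1-\beta$, the error at time $t$ over a set $Q$ of marginal queries is

$$
O\left(|f_t|^{2/3}\left(\frac{(t\log t)\,\ln|\mathcal X|\,\ln|Q|}{\varepsilon\beta}\right)^{1/3}\right). \tag{1}
$$

Here $|f_t|$ is the number of records so far, $\mathcal X$ is the data space, and $\varepsilon$ is the privacy budget. In this work, we show that (1) follows from the mean of the noise alone, and that it holds without the factor $\log t$. The terms are defined in Section 3.

## 2 Overview and Related Work

Hardt and Rothblum [6] introduced private multiplicative weights. Hardt, Ligett and McSherry [5] combined it with the exponential mechanism [9] to obtain MWEM, and the proof in [8] follows their analysis. It uses one tail estimate for the selections and another for the measurements. A union bound over rounds produces an event on which all of them are accurate. Progress is tracked by relative entropy, through a Taylor estimate that requires bounded update steps. A second union bound covers time.

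Our proof has no such event, for two reasons. First, the progress inequality of [5] holds for steps of any size, so no individual measurement has to be accurate. Second, only the noise term is random. Markov's inequality multiplies that term by $1/\beta$, which has the same effect as replacing $\varepsilon$ by $\varepsilon\beta$. This is exactly the dependence in (1).

The ingredients are known. Inequality (4) below is the summed form of the progress inequality of [5]. We derive it as in the usual regret analysis of exponential weights [1, 4], using Hoeffding's chord bound [7]. The bound on the expected loss of the exponential mechanism is also standard; see, for example, [2].

The closest argument that we know is due to Fitzsimons [3, Proposition 3.2]. It combines a pathwise regret bound with a second-moment bound on the average selection loss. Zou [10] adapts it with a martingale estimate. Both treat offline, selection-only algorithms with a fixed step size. In MWEM the step contains unbounded Laplace noise, so those results do not apply to it. Our proof shares the pathwise viewpoint of [3] and accounts for the Laplace noise through its variance.

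We contribute the following:

1. a proof of (1), without $\log t$, that uses only convexity, the Laplace variance, and Markov's inequality;
2. two short extensions, one with logarithmic dependence on $1/\beta$ and one that needs no advance knowledge of the stream;
3. examples showing that two details of the pseudocode in [8] must be changed, to match the analysis given there, for (1) to hold.

## 3 Setup and tools

### 3.1 Notation

Let $\mathcal X$ be a finite set with $|\mathcal X|\ge2$. A *dataset* is a function $h:\mathcal X\to[0,\infty)$, and its size is $|h|=\sum_x h(x)$. Fractional counts are allowed because MWEM produces them.

A *stream* is a fixed sequence of datasets $f_0=0,f_1,f_2,\dots$ whose *batches* $\nabla f_s=f_s-f_{s-1}$ are also datasets. We put $n_s=|\nabla f_s|$, so that $|f_t|=\sum_{s\le t}n_s$. The symbol $\operatorname{avg}$ denotes the average over $l=1,\dots,k$.

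### 3.2 Accuracy over queries

Let $Q$ be a finite set of functions $q:\mathcal X\to[0,1]$ with $|Q|\ge2$, and write $q(h)=\sum_x q(x)h(x)$. Marginal queries are indicator functions, so they are included.

**Definition 3.1 (Accuracy).** For an input stream $f$ and an output stream $g$, let

$$
\operatorname{err}_t=\max_{q\in Q}|q(g_t)-q(f_t)|.
$$

The algorithm is *$(\alpha,\beta)$-accurate at time $t$* if $\mathbb P\{\operatorname{err}_t\ge\alpha\}\le\beta$.

Throughout, $\varepsilon>0$ and $0<\beta<1$. We consider only times with $|f_t|>0$, since the output below is exact before the first record arrives.

### 3.3 Laplace noise

A random variable $z\sim\operatorname{Lap}(b)$ has density $e^{-|z|/b}/(2b)$. The main proof uses only that $\mathbb Ez^2=2b^2$. One extension also uses $\mathbb Ee^{\theta z}=(1-b^2\theta^2)^{-1}$ for $|\theta|<1/b$.

## 4 Streaming MWEM

Algorithm 1 runs $k$ rounds of MWEM on every batch, with fresh randomness.

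**Theorem 4.1 (Accuracy of StreamingMWEM).** *For any time $t\ge1$, let*

$$
\alpha=10\,|f_t|^{2/3}\left(\frac{t\,\ln|\mathcal X|\,\ln|Q|}{\varepsilon\beta}\right)^{1/3}.
$$

*Then Algorithm 1 is $(\alpha,\beta)$-accurate at time $t$ when run with*

$$
k=\left\lceil 64\,|f_t|^2\ln|\mathcal X|\,/\,\alpha^2\right\rceil. \tag{2}
$$

The proof is in Appendix A. The theorem implies (1) for every $t\ge2$. It also covers $t=1$, where the expression in (1) degenerates to zero. As in [8], the number of rounds is tuned to the target time. Theorem 5.2 removes this dependence.

> **Algorithm 1: StreamingMWEM**
>
> **Input:** a stream $f$, queries $Q$, a number of rounds $k$, a budget $\varepsilon$.
>
> **Output:** a synthetic stream $g$.
>
> Set $g_0=0$ and $b=2k/\varepsilon$. For $s=1,2,\dots$, set $g_s=g_{s-1}$ if $n_s=0$. Otherwise:
>
> 1. Set $h_0(x)=n_s/|\mathcal X|$ for all $x$.
> 2. For $l=1,\dots,k$:
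>    - **Select** $q_l=q\in Q$ with probability proportional to $\exp\big(|q(\nabla f_s)-q(h_{l-1})|/b\big)$.
>    - **Measure** $m_l=q_l(\nabla f_s)+z_l$, where $z_l\sim\operatorname{Lap}(b)$.
>    - **Fit** the dataset $h_l$ of size $n_s$ with $h_l(x)\propto h_{l-1}(x)e^{\lambda_lq_l(x)}$, where $\lambda_l=\big(m_l-q_l(h_{l-1})\big)/(2n_s)$.
> 3. Set $g_s=g_{s-1}+\operatorname{avg}h_l$.

Like the algorithms in [5, 8], this one uses the exact sizes $n_s$ and so treats them as public. Our results concern accuracy only.

### 4.1 Relation to the printed pseudocode

Algorithm 1 is the procedure that [8] describes in words and analyzes in its Appendix A. That analysis uses nonnegative batches, a uniform start for each batch, selection from all of $Q$, and no initial error.

The printed pseudocode [8, Algorithm 2] leaves the start for each batch unspecified. It also forbids repeating a query within a batch, and it sets $g_0\equiv1$. Neither of these two rules can be kept.

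**Proposition 4.2 (The two corrections are necessary).** *If either rule is added to Algorithm 1, then (1) fails for every admissible choice of $k$.*

*Proof.* Take $t=2$, $\varepsilon=1$, $\beta=1/2$ and $\mathcal X=\{0,1\}^p$. Let $Q$ consist of the two marginal queries on the first attribute.

Suppose that repeats are forbidden, so that $k\le2$. Let $p=1$, and let $n$ copies of the point $1$ arrive at each time. With probability tending to one as $n\to\infty$, every round of the first batch has $|z_l|\le n$, and hence $|\lambda_l|\le1$. Each round then changes $\ln(h(1)/h(0))$ by at most $1$. Thus $g_2(0)\ge g_1(0)\ge n/(1+e^2)$, while $f_2(0)=0$. The bound (1) is only $O(n^{2/3})$.

Suppose instead that $g_0\equiv1$, and let one record arrive at each time. Then $\operatorname{err}_2\ge2^{p-1}-2$, while (1) is $O(p^{1/3})$. ∎

The selection estimate in [8, Appendix A] corresponds to the scale $2b$, whereas the pseudocode uses $b$. Our proofs need only upper bounds on the noise scales. They therefore cover that variant too, with $\varepsilon/2$ in place of $\varepsilon$ in the formulas for the error and the number of rounds.

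## 5 Two extensions

Replacing the mean of the noise term by an exponential moment improves the dependence on $\beta$.

**Theorem 5.1 (Small failure probability).** *Theorem 4.1 also holds with*

$$
\alpha=10\,|f_t|^{2/3}\left(\frac{\ln|\mathcal X|\,\big(2t\ln|Q|+\ln(1/\beta)\big)}{\varepsilon}\right)^{1/3}.
$$

If each batch chooses its own number of rounds, a single run satisfies the guarantee at any given time.

**Theorem 5.2 (Unknown horizon).** *Run Algorithm 1 on each nonempty batch $s$ with*

$$
k_s=\left\lceil\left(\varepsilon\beta\,n_s\sqrt{\ln|\mathcal X|}\,/\ln|Q|\right)^{2/3}\right\rceil
$$

*rounds and scale $b=2k_s/\varepsilon$. At each time $t$, it is $(\alpha,\beta)$-accurate with*

$$
\alpha=25\,|f_t|^{2/3}\left(\frac{t\,\ln|\mathcal X|\,\ln|Q|}{\varepsilon\beta}\right)^{1/3}.
$$

Both proofs are in Appendix B. Neither is needed for Theorem 4.1.

## 6 Conclusion

The error bound for StreamingMWEM involves the randomness only through the average selection loss and the root mean square of the measurement noise in each batch. The means of these two quantities suffice to prove the theorem of [8]. The factor $\log t$ came from requiring every round to succeed, and it disappears with that requirement.

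## A Accuracy of StreamingMWEM

*Proof of Theorem 4.1.* Write $L=\ln|\mathcal X|>1/2$ and $N=|f_t|$. Fix a batch $D=\nabla f_s$ of size $n>0$, and define

$$
\Delta(h)=\max_{q\in Q}|q(D)-q(h)|,\qquad d_l=q_l(D)-q_l(h_{l-1}),\qquad \gamma_l=\Delta(h_{l-1})-|d_l|.
$$

Thus $\gamma_l\ge0$ is the selection loss, and the step is $\lambda_l=(d_l+z_l)/(2n)$.

*Fitting error:* The centered query $u_l(x)=q_l(x)-q_l(h_{l-1})/n$ takes values in $[-1,1]$. Its mean is $0$ under $h_{l-1}/n$ and $d_l/n$ under $D/n$. The update is $h_l=h_{l-1}e^{\lambda_lu_l}/Z_l$, where $Z_l$ is the mean of $e^{\lambda_lu_l}$ under $h_{l-1}/n$.

By convexity, $e^{\lambda u}\le\cosh\lambda+u\sinh\lambda$ for $|u|\le1$ and every real $\lambda$. Hence $Z_l\le\cosh\lambda_l\le e^{\lambda_l^2}$. Since $h_k(x)\le n=|\mathcal X|\,h_0(x)$, every point $x$ satisfies

$$
L\ \ge\ \ln\frac{h_k(x)}{h_0(x)}\ \ge\ \sum_{l=1}^k\lambda_l\big(u_l(x)-\lambda_l\big). \tag{3}
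$$

Averaging (3) over $x\sim D/n$ gives

$$
L\ \ge\ \sum_{l=1}^k\frac{d_l+z_l}{2n}\cdot\frac{d_l-z_l}{2n},
\qquad\text{that is,}\qquad
\operatorname{avg}d_l^2\le\frac{4n^2L}{k}+\operatorname{avg}z_l^2. \tag{4}
$$

The function $\Delta$ is convex, and $0\le\Delta(h_l)\le n$ for all $l$. Shifting the index by one therefore gives

$$
\Delta(\operatorname{avg}h_l)\le\frac nk+\operatorname{avg}\Delta(h_{l-1})
\le\frac nk+\big(\operatorname{avg}d_l^2\big)^{1/2}+\operatorname{avg}\gamma_l.
$$

Now use (4) and $1/k\le2\sqrt{L/k}$. For every outcome of the randomness,

$$
\Delta(\operatorname{avg}h_l)\le4n\sqrt{L/k}+W_s,
\qquad W_s:=\operatorname{avg}\gamma_l+\big(\operatorname{avg}z_l^2\big)^{1/2}\ge0. \tag{5}
$$

*Selection and measurement error:* Given the past, a query with loss $\gamma$ is $e^{-\gamma/b}$ times as likely to be selected as a query with loss zero. So its probability is at most $e^{-\gamma/b}$. Summing over the queries,

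$$
\mathbb Ee^{\gamma_l/b}\le|Q|. \tag{6}
$$

Jensen's inequality gives $\mathbb E\gamma_l\le b\ln|Q|$ and $\mathbb E(\operatorname{avg}z_l^2)^{1/2}\le\sqrt2\,b$. Since $b=2k/\varepsilon$ and $|Q|\ge2$,

$$
\mathbb EW_s\le b\big(\ln|Q|+\sqrt2\big)\le 7k\ln|Q|/\varepsilon. \tag{7}
$$

*The whole stream:* Since $|g_t|=N$, we always have $\operatorname{err}_t\le N$. So we may assume $\alpha\le N$, and then (2) gives $k\le66N^2L/\alpha^2$. Put $W_s=0$ for empty batches. Summing (5) over the batches and using (2),

$$
\operatorname{err}_t\le4N\sqrt{L/k}+\sum_{s\le t}W_s\le\frac\alpha2+\sum_{s\le t}W_s. \tag{8}
$$

By Markov's inequality and (7),

$$
\mathbb P\{\operatorname{err}_t\ge\alpha\}
\le\frac{14\,kt\ln|Q|}{\varepsilon\alpha}
\le\frac{924\,N^2L\,t\ln|Q|}{\varepsilon\alpha^3}
=0.924\,\beta. \qquad ∎
$$

## B Accuracy analysis for the extensions

We keep the notation of Appendix A.

*Proof of Theorem 5.1.* For a nonempty batch, write $W_s=\Gamma+R$, where $\Gamma=\operatorname{avg}\gamma_l$ and $R=(\operatorname{avg}z_l^2)^{1/2}$. Convexity and (6) give $\mathbb Ee^{\Gamma/b}\le|Q|$.

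The function $v\mapsto\cosh\sqrt v$ is convex on $[0,\infty)$, because its power series has nonnegative coefficients. Therefore

$$
\mathbb Ee^{R/(2b)}\le2\,\mathbb E\cosh\frac R{2b}\le2\operatorname{avg}\mathbb E\cosh\frac{z_l}{2b}=\frac83.
$$

Since $\frac{W_s}{3b}=\frac13\cdot\frac\Gamma b+\frac23\cdot\frac R{2b}$, convexity gives

$$
\mathbb Ee^{W_s/(3b)}\le\frac{|Q|}3+\frac{16}9\le|Q|^2.
$$

As before, we may assume $\alpha\le N$, so that $k\le66N^2L/\alpha^2$, and (8) holds. The $W_s$ are independent, and $6b=12k/\varepsilon$. Markov's inequality applied to $\exp\big(\sum_{s\le t}W_s/(3b)\big)$ yields

$$
\mathbb P\{\operatorname{err}_t\ge\alpha\}\le|Q|^{2t}e^{-\alpha/(6b)}
\le|Q|^{2t}\exp\left(-\frac{\varepsilon\alpha^3}{792\,N^2L}\right)\le\beta. \qquad ∎
$$

*Proof of Theorem 5.2.* Ignore the empty batches, and put

$$
a_s=n_s^{2/3}\left(\frac{L\ln|Q|}{\varepsilon\beta}\right)^{1/3},\qquad A=\sum_{s\le t}a_s,
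$$

so that $k_s=\lceil n_s^2L/a_s^2\rceil$. A batch with $n_s<a_s$ contributes error less than $a_s$.

Let $S$ be the set of the remaining batches up to time $t$. For $s\in S$, we have $k_s\le3n_s^2L/a_s^2$. By (5) and (7), such a batch contributes error at most $4a_s+W_s$, and $\mathbb EW_s\le21\beta a_s$. Hence

$$
\mathbb P\{\operatorname{err}_t\ge25A\}\le\mathbb P\Big\{\sum_{s\in S}W_s\ge21A\Big\}\le\beta.
$$

Finally, concavity gives $\sum_{s\le t}n_s^{2/3}\le t^{1/3}N^{2/3}$, so $25A\le\alpha$. ∎
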